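\documentclass[a4paper]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}

\begin{document}

\title[The Extended Fragility Index of a Brown--Resnick Field]{The Extended Fragility Index of a Brown--Resnick Field: Size and Shape of Large Exceedance Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a random field on $\R^n$ or $\Z^n$ with Brown--Resnick tail dependence. Its variogram is assumed to be H\"older continuous at the origin and asymptotically equal to $v(|t|)$, where $v$ is regularly varying with index $\alpha\in(0,2)$. The extended fragility index $FI(x)$ is the asymptotic mean size of a cluster of exceedances, given that this size is larger than $x$. Let $r$ be the radius of a ball of volume $x$. We prove that $FI(x)-x\sim 4nx/(\alpha Mv(r))$ as $x\to\infty$, with an explicit constant $M$, and that the excess over $x$ is asymptotically exponential. This holds for exceedance volumes if the variogram has a spectral density that is nonincreasing along rays, and for exceedance counts on $\Z^n$ if the variogram is $c|t|^\alpha$ with $\alpha<1$. Without these two restrictions we show that a cluster of size larger than $x$ is asymptotically a ball and has probability $\exp(-(M/4+o(1))v(r))$. For the variograms considered, this confirms a hypothesis of D\k{e}bicki, Hashorva and Michna. In the case of volumes we also show that margins which vary on the scale $r$ act only through a geometric mean of their tail ratios. For $n\ge2$ this mean is taken over the boundary of the ball.
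\end{abstract}
\maketitle

\section{Introduction}

Let $X=(X_t)$ be a stochastic system indexed by a bounded part of $\Z^n$ or $\R^n$, and let $N_s$ be the number, or the volume, of the sites $t$ with $X_t>s$. \citet{geluk} called the limit of $E(N_s\mid N_s>0)$ for an increasing threshold $s$ the fragility index of the system. \citet{ft1,ft2} obtained the asymptotic conditional distribution of exceedance counts (ACDEC), first for equal and then for different margins. They also studied the \emph{extended fragility index}, which we write with a strict inequality as
\[
FI(x)=\lim_{s\nearrow}E(N_s\mid N_s>x).
\]
A continuous index was considered by \citet{fh}.

The formulas of Falk and Tichy are alternating sums of $D$-norms over subsets of the components. For a large system they do not tell how likely a large failure is, how far it spreads beyond a given size, or which margins are responsible for it. We answer these questions for a standard model of spatial extremes, the Brown--Resnick field of \citet{ksh} with variogram $V$.

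As Section \ref{sec:acdec} recalls, the ACDEC of the infinite system has the survival function $\cB(x)/\cB(0)$, where $\cB$ is the \emph{Berman function}. The same function governs high sojourns of stationary Gaussian processes \citep{berman}. For $V(t)=c|t|^\alpha$ on the line it is known in closed form only if $\alpha=1$ or $\alpha=2$. The closest earlier work on its tail is \citet{dhm}. For $n=1$ they put forward the hypothesis that $\log\cB(x)/V(x)$ has a finite negative limit. Their Proposition 3.4 shows that all limit points of $\log\cB(x)/V(x/2)$ lie in $[-1,-(3-2\sqrt2)/2]$.

Suppose that $V(t)\sim v(|t|)$ with $v$ regularly varying of index $\alpha\in(0,2)$, that $V$ is H\"older continuous at $0$, and let $r$ be the radius of a ball of volume $x$. In Section \ref{sec:large} we show in every dimension that a large cluster is asymptotically a ball and that
\[
\log\cB(x)\sim-\frac M4\,v(r),
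\]
with the constant $M$ from \eqref{eq:M}. The proof uses the duality between high Gaussian minima and energies of measures, as in \citet{ams}. The resulting shape problem is solved in Section \ref{sec:energy}.

Logarithmic asymptotics do not determine $FI(x)-x$, and they do not see the margins. Both require probabilities to be compared up to a factor $1+o(1)$. In Section \ref{sec:margins} we compute, for volumes, the effect of different margins with this precision. In Section \ref{sec:fi} we observe that an increase of $x$ amounts to a \emph{random} change of the margins. This leads to our main result,
\[
FI(x)-x\sim\frac{4n}{\alpha M}\,\frac x{v(r)},
\]
together with an exponential limit law for the excess. We prove it for volumes if $V$ has a spectral density that is nonincreasing along rays, and for counts if $V(t)=c|t|^\alpha$ with $\alpha<1$. Section \ref{sec:length} contains the analogue for the length of a run of exceedances in continuous time. We do not determine $\cB(x)$ itself up to a factor $1+o(1)$.

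\section{ACDEC}\label{sec:acdec}

Let $W$ be a centered Gaussian field on $\R^n$ with continuous paths, stationary increments and $W_0=0$, and put $V(t)=E(W_t^2)$. The following condition is in force throughout the paper:
\begin{equation}\tag{V1}\label{V1}
V(t)=O(|t|^\beta)\ \text{ as }t\to0,\qquad V(t)\sim v(|t|)\ \text{ as }|t|\to\infty,
\end{equation}
where $\beta>0$ and $v$ is regularly varying with index $\alpha\in(0,2)$.

We write $|A|$ for the volume of a set $A$, $B$ for the closed unit ball, and $\omega=|B|$. The size $m(A)$ of $A$ is either its volume or the number of points in $A\cap\Z^n$. For $f\in C(\R^n)$ put
\[
N(f)=m(\set{f>0}),\qquad N_D(f)=m(\set{f>0}\cap D).
\]
The integral of $f$ with respect to a measure $\mu$ is also written $\mu(f)$. Constants $C$ may change from line to line.

The generator of the Brown--Resnick field is $Z=\exp(W-V/2)$. On the logarithmic scale its exponent measure is
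\[
\nu(\cdot)=\int_\R P(y+\log Z\in\cdot)\,e^{-y}\,dy .
\]
By \citet{ksh}, $\nu$ is invariant under translations of $\R^n$. It does not change if $W$ is replaced by another centered Gaussian field with the same increments, and $V$ by the variance of that field. The restriction of $\nu$ to $\set{f(0)>0}$ is the law of
\[
Y=\mathcal E+W-V/2,
\]
where $\mathcal E$ is standard exponential and independent of $W$. The set $\set{Y>0}$ is a.s.\ bounded; see the proof of Lemma \ref{lem:ldp}.

Let $D$ be compact. We call $q:C(D)\to\R$ a \emph{level functional} if it is nondecreasing and $q(f+y)=q(f)+y$ for constants $y$. Such a functional is $1$-Lipschitz in the supremum norm. If $F\ge0$ is invariant under the addition of constants, then
\begin{equation}\label{eq:tilt}
\int_{\set{q>0}}F\,d\nu=E\left(e^{q(\log Z)}F(\log Z)\right).
\end{equation}
For $0\le x<m(D)$ the level functional $q_{D,x}(f)=\sup\set{y:N_D(f-y)>x}$ is positive if and only if $N_D(f)>x$.

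Now let $X$ be a measurable field on $D$ with continuous margins $F_t$, such that $\hat X_t=-\log(1-F_t(X_t))$ has continuous paths. We say that $X$ has Brown--Resnick tail dependence if $e^uP(q(\hat X)>u)\to\nu(q>0)$ as $u\to\infty$ for every level functional $q$. This is the case in the domain of attraction of the Brown--Resnick field in $C(D)$; see \citet{dhl}. In analogy with condition (C) of \citet{ft2}, suppose that for some site $\kappa$
\[
\frac{1-F_t(s)}{1-F_\kappa(s)}\to\gamma_t\quad\text{uniformly in }t\in D,
\]
as $s$ tends to the upper endpoint of $F_\kappa$, where $\gamma$ is positive and continuous. For $N_s=m(\set{t\in D:X_t>s})$ the functional $q_{D,x}(\cdot+\log\gamma)$ then yields
\begin{equation}\label{eq:acdec}
\lim_{s\nearrow}\frac{P(N_s>x)}{1-F_\kappa(s)}=\nu\big(N_D(f+\log\gamma)>x\big)=:\cB_{D,\gamma}(x).
\end{equation}
The extended fragility index of this system is therefore
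\[
FI_{D,\gamma}(x)=x+\frac1{\cB_{D,\gamma}(x)}\int_x^\infty\cB_{D,\gamma}(y)\,dy .
\]

Take $\gamma=1$. Translation invariance gives
\begin{equation}\label{eq:transport}
\nu(N_D>x)=\int_DE\left(\frac{1(N_{D-t}(Y)>x)}{N_{D-t}(Y)}\right)m(dt).
\end{equation}
The same formula without the denominator holds for $\int_{\set{N_D>x}}N_D\,d\nu$. As $D$ increases to $\R^n$ through cubes, bounded convergence shows for $x>0$ that $\nu(N_D>x)/m(D)$ and $FI_{D,1}(x)$ converge to
\begin{equation}\label{eq:berman}
\cB(x)=E\left(\frac{1(N(Y)>x)}{N(Y)}\right)\quad\text{and}\quad FI(x)=\frac{P(N(Y)>x)}{\cB(x)},
\end{equation}
respectively. The first limit also holds at $x=0$, and $0<\cB(0)<\infty$ \citep[Theorems 2.1 and 2.5]{dhm}. The ACDEC of the infinite system is thus the law of a \emph{cluster size} $S$ with $P(S>x)=\cB(x)/\cB(0)$, and $FI(x)=E(S\mid S>x)$.

\section{An Energy Inequality}\label{sec:energy}

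For a finite signed measure $\mu$ with compact support put
\[
U^\mu(t)=\int|t-s|^\alpha\,\mu(ds),\qquad I(\mu)=\mu(U^\mu).
\]
For a compact set $K$ let $\mathcal I(K)$ be the supremum of $I(\mu)$ over the probability measures on $K$.

If $n+\alpha\ge2$, let $\sigma$ be the uniform distribution on the unit sphere. If $n=1$ and $\alpha<1$, let $\sigma$ be the distribution on $(-1,1)$ with density proportional to $(1-t^2)^{-(1+\alpha)/2}$. The translate of $\sigma$ by $z$ is denoted by $\sigma_z$. Put $M=I(\sigma)$ and
\[
p_0=\tfrac12\,(M-U^\sigma).
\]
Then
\begin{equation}\label{eq:profile}
p_0=0\text{ on the support of }\sigma,\qquad p_0\ge0\text{ on }B,\qquad p_0<0\text{ outside }B .
\end{equation}
Indeed, if $n+\alpha>2$, then $U^\sigma$ is radial and strictly subharmonic, and hence strictly increasing in $|t|$. In this case $p_0>0$ in the interior of $B$. If $n=1$ and $\alpha\le1$, then $U^\sigma$ is constant on $[-1,1]$, which for $\alpha<1$ is a classical identity of \citet{ps}, and it increases strictly with $|t|$ outside. Beta integrals give
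\begin{equation}\label{eq:M}
M=\begin{cases}
2^{n+\alpha-2}\,\dfrac{\Gamma(\frac n2)\,\Gamma(\frac{n+\alpha-1}2)}{\sqrt\pi\,\Gamma(n-1+\frac\alpha2)},&n+\alpha\ge2,\\[3mm]
\dfrac{\Gamma(\frac{1+\alpha}2)\,\Gamma(1-\frac\alpha2)}{\sqrt\pi},&n=1,\ \alpha<1.
\end{cases}
\end{equation}

For $n=1$ the next result is contained in \citet[Theorem 2]{cl}, which states that $\mathcal I(K)\ge\mathcal I(B)(|K|/2)^\alpha$, with equality for $|K|>0$ only if $K$ is an interval. For $n\ge2$ the inequality is a case of their Conjecture 12; see \citet{cl2} and \citet{deng} for recent work on that family of problems. We use it as a tool and claim no priority for it, but we include a proof that covers the case of equality. Differentiating along the level sets of a capacitary potential is an idea familiar from monotonicity formulas such as those of \citet{am}.

\begin{prop}\label{prop:ball}
If $K\subset\R^n$ is compact, $|K|\ge\omega$ and $\mathcal I(K)\le M$, then $K$ is a translate of $B$.
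\end{prop}

\begin{proof}
Let $n\ge2$. Put $G(\rho)=(2\pi)^{-1}\log\rho$ if $n=2$, and $G(\rho)=-\rho^{2-n}/(n(n-2)\omega)$ otherwise, so that $\Delta G(|\cdot|)=\delta_0$.

\emph{Step 1.} Consider first an arbitrary finite union $K$ of closed cubes. Its Newtonian or logarithmic equilibrium distribution $\mu_K$ has a continuous potential $u=G(|\cdot|)*\mu_K$. This potential equals a constant $a_0=G(\rho_K)$ on $K$ and is at least $a_0$ everywhere. We claim that
\begin{equation}\label{eq:cap}
\mathcal I(K)\ge M\rho_K^\alpha .
\end{equation}

For $a_0<a<G(\infty)$ let $K_a=\set{u\le a}$ and $\mu_a=\Delta\max(u,a)$. Then $\mu_a$ is a probability measure on $\set{u=a}$. At the regular values $a$, which form an open set of full measure, it equals $|\nabla u|\,dS$. Since $u$ is harmonic and nonconstant on the connected set $\set{u>a_0}$, its gradient vanishes there only on a null set. By the coarea formula $|K_a|$ is locally absolutely continuous in $a$, with derivative $\int_{\set{u=a}}|\nabla u|^{-1}dS$.

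As $a\downarrow a_0$ we have $\mu_a\to\mu_K$ weakly. If $K\subset R_0B$, then $u(t)\le G(|t|+R_0)$ for all $t$, and $u(t)\ge G(|t|-R_0)$ for $|t|>R_0$. Hence $R^{n-2}(u(Rt)-G(R))_+\to(G(|t|)-G(1))_+$ locally uniformly as $R\to\infty$. The images of $\mu_{G(R)}$ under $t\mapsto t/R$ therefore converge weakly to $\sigma$, and their supports stay bounded.

Let $k(t)=(\eps^2+|t|^2)^{\alpha/2}$ and $\Phi(a)=\iint k(s-t)\,\mu_a(ds)\mu_a(dt)$. For smooth $f$ we have
\[
\mu_b(f)-\mu_a(f)=\int\big(\max(u,b)-\max(u,a)\big)\Delta f\,dt=\int_a^b\int_{K_c}\Delta f\,dt\,dc .
\]
It follows that $\Phi'(a)=2\int_{K_a}\Delta k*\mu_a\,dt$, that $\Phi'$ is locally absolutely continuous, and that at regular values
\[
\Phi''(a)=2\int_{\set{u=a}}\frac{\Delta k*\mu_a}{|\nabla u|}\,dS+2\int_{K_a}\int_{K_a}\Delta^2k(s-t)\,ds\,dt .
\]
Put $\xi=\nabla u/|\nabla u|^2$. Then $\xi\,d\mu_a$ is the outer normal of $K_a$ times $dS$, and $|\xi|^2d\mu_a=dS/|\nabla u|$. The divergence theorem turns the two derivatives into
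\begin{align*}
\Phi'(a)&=\iint\nabla k(s-t)\cdot(\xi(s)-\xi(t))\,\mu_a(ds)\mu_a(dt),\\
\Phi''(a)&=\iint\Delta k(s-t)\,|\xi(s)-\xi(t)|^2\,\mu_a(ds)\mu_a(dt).
\end{align*}
Direct differentiation shows $\alpha k\Delta k\ge(n+\alpha-2)|\nabla k|^2$. By the Cauchy--Schwarz inequality, $\alpha\Phi\Phi''\ge(n+\alpha-2)(\Phi')^2$. For $\varrho=(\Phi/M)^{1/\alpha}$ this reads $\varrho\varrho''\ge(n-1)(\varrho')^2$, which means that $\psi(a)=G(\varrho(a))-a$ is convex.

We know that $\varrho(G(R))\sim R$ as $R\to\infty$. For $n=2$ this gives $\psi(a)\to0$ as $a\to\infty$, and for $n\ge3$ it gives $\psi(a)=o(|a|)$ as $a\uparrow0$. In both cases convexity implies $\psi\ge0$, and so $\Phi\ge M\rho_K^\alpha$. Letting $a\downarrow a_0$ and then $\eps\downarrow0$ proves \eqref{eq:cap}.

\emph{Step 2.} This step is the classical comparison of capacity and volume. Define $R(a)$ by $|K_a|=\omega R(a)^n$, and let $\iota(a)$ be the perimeter of $K_a$ divided by $n\omega R(a)^{n-1}$. The isoperimetric inequality says that $\iota\ge1$. By Cauchy--Schwarz the squared perimeter is at most $\frac d{da}|K_a|$, that is, $\frac d{da}G(R(a))\ge\iota(a)^2$. Since $G(R(a))-a\to0$ as $a\uparrow G(\infty)$, we obtain
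\begin{equation}\label{eq:iso}
G(R(a))+\int_a^{G(\infty)}(\iota(c)^2-1)\,dc\le a,\qquad a>a_0 .
\end{equation}

\emph{Step 3.} Let $K$ be as in the statement, and let $K^j\downarrow K$ be finite unions of closed cubes. Then $\mathcal I(K^j)\to\mathcal I(K)$, so $\limsup_j\rho_{K^j}\le1$ by \eqref{eq:cap}. For each $K^j$ we have $R(a)\ge1$. By \eqref{eq:iso} there are regular values $a_j\to G(1)$ for which the sets $K^j_{a_j}\supset K$ have volumes tending to $\omega$ and perimeters tending to $n\omega$.

Thus $|K|=\omega$, and these sets converge to $K$ in measure. By lower semicontinuity the perimeter of $K$ is at most $n\omega$. The equality case of the isoperimetric inequality shows that $K$ agrees with a ball $z+B$ up to a null set. Being closed, $K$ contains this ball. If $K$ contained a further point $t$, then $U^{\sigma_z}(t)>M$ would give $I((1-\theta)\sigma_z+\theta\delta_t)>M$ for small $\theta>0$, which is excluded.
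\end{proof}

\section{Large Exceedance Clusters}\label{sec:large}

From now on $x$, $r$ and $\lambda$ are linked by
\[
x=\omega r^n,\qquad\lambda=v(r),
\]
and limits refer to $x\to\infty$. Put $V_r(t)=V(rt)/\lambda$. By \eqref{V1} and Potter's bounds, $V_r(t)\to|t|^\alpha$ locally uniformly, and with $b=\min(\beta,\alpha/2)$ we have for all large $r$
\begin{equation}\label{eq:potter}
V_r(t)\le C|t|^b\ \ (|t|\le1),\qquad C^{-1}|t|^{7\alpha/8}\le V_r(t)\le C|t|^{9\alpha/8}\ \ (|t|\ge1).
\end{equation}
Let $\mathbb F$ be the separable Banach space of continuous functions with $f(t)=o(|t|^{3\alpha/4})$ at infinity, normed by $\sup_t|f(t)|/(1+|t|^{3\alpha/4})$. Let $\norm\cdot_H$ be the Cameron--Martin norm of the fractional Brownian field with variogram $|t|^\alpha$, with the value $\infty$ outside the Cameron--Martin space.

\begin{lem}\label{lem:ldp}
The pairs $(\mathcal E/\lambda,W(r\,\cdot)/\lambda)$ satisfy a large deviation principle in $[0,\infty)\times\mathbb F$ with speed $\lambda$ and good rate function $J(y,f)=y+\norm f_H^2/2$.
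\end{lem}

\begin{proof}
Put $W^r=W(r\,\cdot)/\sqrt\lambda$. By \eqref{eq:potter} and Dudley's entropy bound, these fields are tight on compact sets and $E(\sup_B|W^r|)\le C$ for all large $r$. Applying the latter bound at $2^kr$ gives $E(\sup_{2^kB}|W^r|)\le C2^{9k\alpha/16}$. Summing over dyadic shells, we get
\[
E\Big(\sup_{|t|\ge2^k}|W^r_t|/|t|^{3\alpha/4}\Big)\le C2^{-3k\alpha/16}.
\]
In particular $W\in\mathbb F$ a.s., so that $\set{Y>0}$ is bounded. Moreover, $W^r$ is tight in $\mathbb F$ and hence converges weakly to the fractional Brownian field.

If centered Gaussian elements $W^r$ of a separable Banach space converge weakly and $\lambda\to\infty$, then $W^r/\sqrt\lambda$ satisfies the large deviation principle with speed $\lambda$ and the Cameron--Martin rate function of the limit \citep{chevet}. The independent variable $\mathcal E/\lambda$ adds the rate $y$.
\end{proof}

To a pair $(y,f)$ we attach the \emph{profile} $p(t)=y+f(t)-|t|^\alpha/2$.

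\begin{lem}\label{lem:var}
For $\delta\ge0$ the function $p_0+\delta$ is the profile of a pair with $J=M/4+\delta$. Conversely, if $J(y,f)\le M/4$ and $|\set{p\ge0}|\ge\omega$, then $J(y,f)=M/4$ and $p=p_0(\cdot-z)$ for some $z$.
\end{lem}

\begin{proof}
For a probability measure $\mu$ with compact support put $f_\mu(t)=(|t|^\alpha+U^\mu(0)-U^\mu(t))/2$. The reproducing property gives $\langle f,f_\mu\rangle_H=\mu(f)$ and $\norm{f_\mu}_H^2=U^\mu(0)-I(\mu)/2$. Consequently,
\begin{equation}\label{eq:square}
J(y,f)=\tfrac14I(\mu)+\mu(p)+\tfrac12\norm{f-f_\mu}_H^2 .
\end{equation}
The first claim follows with $\mu=\sigma$, $f=f_\sigma$ and $y=p_0(0)+\delta$.

For the second, $K=\set{p\ge0}$ is compact, and \eqref{eq:square} shows that $\mathcal I(K)\le M$. By Proposition \ref{prop:ball}, $K=z+B$ for some $z$. Now \eqref{eq:square} with $\mu=\sigma_z$ forces $J=M/4$, $f=f_\mu$ and $\mu(p)=0$. This means $p=p_0(\cdot-z)$.
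\end{proof}

Let $c(f)$ be the centroid of $\set{f>0}$ with respect to $m$. We call $f$ \emph{$\eps$-round} (at the scale $r$) if
\[
\set{f>0}\subset c(f)+(1+\eps)rB\quad\text{and}\quad\sup_{|t|\le1/\eps}\abs{\frac{f(c(f)+rt)}\lambda-p_0(t)}\le\eps .
\]

\begin{thm}\label{thm:shape}
Assume \eqref{V1}. Then, for volumes as well as for counts,
\[
\log\cB(x)\sim-\frac M4\,v(r),\qquad P(N(Y)>x)\sim x\,\cB(x),
\]
and hence $FI(x)\sim x$. Moreover, for each $\eps>0$ there is a $\delta>0$ such that for all large $x$
\begin{equation}\label{eq:round}
P\big(N(Y)>x,\ Y\text{ is not $\eps$-round}\big)\le e^{-(M/4+\delta)\lambda}.
\end{equation}
\end{thm}

\begin{proof}
Note that $Y(rt)/\lambda=\mathcal E/\lambda+W(rt)/\lambda-V_r(t)/2$. Given $\delta>0$, the function $p_0+\delta$ is positive on $\theta B$ for some $\theta>1$. The large deviation lower bound and Lemma \ref{lem:var} yield
\begin{equation}\label{eq:lower}
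\liminf\lambda^{-1}\log P(Y>0\text{ on }\theta rB)\ge-M/4-\delta .
\end{equation}
For large $r$ this event implies $N(Y)>x$.

Next let $F_r$ be any subsets of $[0,\infty)\times\mathbb F$, and let $F_\infty$ be the closed set of limits of points $(y_r,f_r)\in F_r$ along sequences $r\to\infty$. Since $J$ is good, the probability that the pair in Lemma \ref{lem:ldp} lies in $F_r$ has upper exponential rate at most $-\inf_{F_\infty}J$, and this infimum is attained if it is finite.

Take for $F_r$ the set that describes the event $\set{N(Y)>x}$, and let $F_r\ni(y_r,f_r)\to(y,f)$. The functions $p_r=y_r+f_r-V_r/2$ converge locally uniformly to the profile $p$. By \eqref{eq:potter} they are negative outside a fixed ball. The measures $r^{-n}m(r\,\cdot)$ converge vaguely to Lebesgue measure and give $\set{p_r>0}$ a mass larger than $\omega$. Hence $|\set{p\ge0}|\ge\omega$, and $J(y,f)\ge M/4$ by Lemma \ref{lem:var}. Together with \eqref{eq:lower} this proves $\log P(N(Y)>x)\sim-M\lambda/4$.

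If $J(y,f)=M/4$, then $p=p_0(\cdot-z)$, and \eqref{eq:profile} gives $\set{p_r>0}\subset z+(1+o(1))B$. As these sets have mass larger than $\omega$, their centroids tend to $z$. So $\lambda p_r(\cdot/r)$ is eventually $\eps$-round. For the sets $F_r$ describing the event in \eqref{eq:round} we therefore have $J>M/4$ on $F_\infty$, which proves \eqref{eq:round}.

Finally, given $N(Y)>x$, the ratio $x/N(Y)\le1$ tends to $1$ in probability by \eqref{eq:round}. In view of \eqref{eq:berman}, the remaining assertions follow.
\end{proof}

A large cluster thus fills all but a vanishing fraction of a ball of radius $(1+o(1))r$. If $n+\alpha>2$, then $p_0$ is positive inside $B$, and with probability tending to one the cluster contains a ball of radius $(1-o(1))r$. For $n=1$ the constant in the hypothesis of \citet{dhm} is given by $\log\cB(x)/V(x)\to-2^{-\alpha-2}M$.

\section{Different Margins}\label{sec:margins}

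In this section $m$ is the volume. Let $D$ be a compact convex set that contains $B$ in its interior, and put $D_0=\set{z:z+B\subset D}$. We consider a system on $rD$ with tail ratios $\gamma_t=\exp(h(t/r))$, where $h\in C(D)$. By \eqref{eq:acdec} the relative probability of a failure of size larger than $x$ is
\[
a_r(h):=\cB_{rD,\gamma}(x)=\nu\big(q(f_r+h)>0\big)=E\big(e^{q(\zeta_r+h)}\big).
\]
Here $q=q_{D,\omega}$, $f_r=f(r\,\cdot)$ and $\zeta_r=\log Z(r\,\cdot)$. Since $q$ is $1$-Lipschitz,
\begin{equation}\label{eq:lip}
\abs{\log a_r(h)-\log a_r(\tilde h)}\le\Vert h-\tilde h\Vert_\infty .
\end{equation}

\begin{thm}\label{thm:margins}
Assume \eqref{V1} and put $b_r=r^n\cB(x)$. For every $h\in C(D)$,
\[
\frac{a_r(h)}{b_r}\to A(h):=\int_{D_0}\exp\left(\int h\,d\sigma_z\right)dz .
\]
\end{thm}

Each possible center $z$ is thus weighted by a geometric mean of the tail ratios. For $n\ge2$ this mean involves only the components on the boundary of the cluster.

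\begin{proof}
Let $Q_r$ be the restriction of $\nu/b_r$ to $\set{q(f_r)>0}$, and put $z(f)=c(f)/r$.

\emph{Step 1: equal margins.} We show that $Q_r(f\text{ is not $\eps$-round})\to0$ for each $\eps>0$, and that the image of $Q_r$ under $z$ converges weakly to Lebesgue measure on $D_0$.

On $\set{q(f_r)>0}$ we have $1\le N_{rD}(f)/x$. Translation invariance gives
\[
Q_r(f\text{ is not $\eps$-round})\le\frac{|D|}{\omega b_r}\,P\big(N(Y)>x,\ Y\text{ is not $\eps$-round}\big),
\]
and this tends to $0$ by Theorem \ref{thm:shape}.

Let $H$ be the translation invariant event that $N(f)>x$ and $f$ is $\eps$-round. Insert $1=\int1(f(t)>0)\,dt/N(f)$ and translate by $t$. For a bounded Borel set $\Lambda$ we obtain
\[
\nu(H,\ z(f)\in\Lambda)=r^n|\Lambda|\,E\big(1_H(Y)/N(Y)\big)=(1+o(1))\,|\Lambda|\,b_r .
\]
On $H$ the event $q(f_r)>0$ is implied by $z(f)+(1+\eps)B\subset D$, and it implies $|D\cap(z(f)+(1+\eps)B)|\ge\omega$. As $\eps\downarrow0$, the two corresponding sets of centers increase to the interior of $D_0$ and decrease to $D_0$, respectively. The boundary of the convex set $D_0$ is a null set, so the claim follows.

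\emph{Step 2: a special class of margins.} Let $\eta$ be a signed measure on $D$ with finite support and total mass $0$. Put
\[
h_r(t)=-\frac12\int V_r(t-s)\,\eta(ds),\qquad h=-\frac12U^\eta .
\]
Then $h_r\to h$ uniformly on $D$. The centered Gaussian variable $\eta(W(r\,\cdot))/\lambda=\eta(\zeta_r)/\lambda-h_r(0)$ has variance $\eta(h_r)/\lambda$, and its covariance with $W(rt)$ is $h_r(t)-h_r(0)$. The Cameron--Martin formula and \eqref{eq:tilt} therefore give
\begin{equation}\label{eq:cm}
\frac{a_r(h_r)}{b_r}=e^{-\eta(h_r)/(2\lambda)}\int e^{\eta(f_r)/\lambda}\,Q_r(df).
\end{equation}
The first factor tends to $1$. For every $z$ we have
\[
\eta\big(p_0(\cdot-z)\big)=-\tfrac12\,\eta(U^{\sigma_z})=\sigma_z(h).
\]
By Step 1, the difference $\eta(f_r)/\lambda-\sigma_{z(f)}(h)$ thus tends to $0$ in $Q_r$-measure.

It remains to check uniform integrability. From $\omega e^{q(g)}\le\int_De^{g(t)}dt$ and $b_r\ge e^{-C\lambda}$ we get
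\[
\int e^{\eta(f_r)}\,dQ_r\le\frac1{\omega b_r}\int_DE\big(e^{\zeta_r(t)+\eta(\zeta_r)}\big)\,dt\le e^{C\lambda},
\]
because the Gaussian exponent has mean and variance $O(\lambda)$. The total mass of $Q_r$ is bounded, so H\"older's inequality shows that $\int e^{2\eta(f_r)/\lambda}dQ_r$ is bounded as well. Hence \eqref{eq:cm} converges to $A(h)$. By \eqref{eq:lip} so does $a_r(h)/b_r$.

\emph{Step 3: density.} Adding a constant $y$ to $h$ multiplies $a_r(h)$ and $A(h)$ by $e^y$. Both $\log a_r$ and $\log A$ are $1$-Lipschitz. It suffices, therefore, to show that the functions $y+U^\eta$ are dense in $C(D)$.

Suppose that a signed measure $\mu$ on $D$ annihilates all of them. Then $\mu(D)=0$ and $U^\mu$ is constant on $D$, so $I(\mu)=0$. For $\alpha<2$ and total mass $0$, the energy $I(\mu)$ is a negative multiple of $\int|\hat\mu(\theta)|^2|\theta|^{-n-\alpha}d\theta$. Thus $\mu=0$, and the Hahn--Banach theorem completes the proof.
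\end{proof}

\section{The Extended Fragility Index}\label{sec:fi}

The scale of the excess $S-x$ will be
\[
\ell(x)=\frac{4n}{\alpha M}\,\frac x{v(r)} .
\]
For volumes we require a spectral density that is nonincreasing along rays:
\begin{equation}\tag{V2}\label{V2}
V(t)=\int_{\R^n}(1-\cos\langle t,\theta\rangle)\,\varphi(\theta)\,d\theta,\qquad\varphi(c\theta)\le\varphi(\theta)\ \text{ for }c\ge1 .
\end{equation}
This holds for $V(t)=c|t|^\alpha$ and, more generally, for all mixtures of the variograms $1-\exp(-u|t|^2)$, $u>0$.

In the next proof two systems of different size are compared through independent Gaussian perturbations. This device is reminiscent of the cavity method for spin glasses \citep{ass}.

\begin{prop}\label{prop:ratio}
Assume \eqref{V1} and \eqref{V2}, and let $m$ be the volume. Then
\[
\cB(x+y\ell(x))/\cB(x)\to e^{-y},\qquad y\ge0 .
\]
\end{prop}

\begin{proof}
Fix $s>0$ and put $c=1+s/\lambda$,
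\[
V^+_r(t)=c^nV(crt)-V(rt),\qquad V_r^-(t)=(c^n-1)V(crt).
\]
Both functions are variograms, since $c^nV(c\,\cdot)$ has the spectral density $\varphi(\cdot/c)\ge\varphi$. Clearly $V^-_r(t)\to sn|t|^\alpha$, and $V^-_r(t)\le C|t|^b$ on compact sets.

For $V_r^+$ a substitution gives
\begin{equation}\label{eq:average}
\int_0^1V^+_r(ut)\,u^{n-1}du=\lambda\int_1^cV_r(ut)\,u^{n-1}du\to s|t|^\alpha .
\end{equation}
The square root of a variogram is subadditive, so $V_r^+(t)\le2V_r^+(ut)+2V_r^+((1-u)t)$. Integrate this over $u\in[1/3,2/3]$ and use the identity in \eqref{eq:average} together with \eqref{eq:potter}. We find that $V^+_r(t)\le C|t|^b$ on compact sets. By subadditivity again, the functions $V_r^+$ are locally equicontinuous. According to \eqref{eq:average}, each subsequential limit $\tilde V$ satisfies $\int_0^\theta\tilde V(ut)u^{n-1}du=s\theta^{n+\alpha}|t|^\alpha$ for all $\theta>0$. Differentiating in $\theta$ shows that $V_r^+(t)\to s(n+\alpha)|t|^\alpha$.

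Let $D=2B$. Let $h_r^\pm$ be the logarithms of Brown--Resnick generators with variograms $V_r^\pm$, independent of $W$. Since $V(crt)+V_r^-(t)=V(rt)+V_r^+(t)$, the fields $\zeta_{cr}+h_r^-$ and $\zeta_r+h_r^+$ have the same law. Consequently,
\begin{equation}\label{eq:cavity}
E\big(a_{cr}(h_r^-)\big)=E\big(a_r(h_r^+)\big).
\end{equation}

By the bounds above, $h_r^\pm$ converges weakly in $C(D)$ to the logarithm $h^\pm$ of a generator with variogram $s^\pm|t|^\alpha$, where $s^-=sn$ and $s^+=s(n+\alpha)$. Dudley's bound and Gaussian concentration show that $E(\exp(2\Vert h_r^\pm\Vert_\infty))$ is bounded. By Theorem \ref{thm:margins} and \eqref{eq:lip}, $a_r/b_r\to A$ uniformly on compact subsets of $C(D)$, and $a_r(h)/b_r\le C\exp(\norm h_\infty)$. Thus \eqref{eq:cavity} implies
\[
\frac{b_{cr}}{b_r}\to\frac{E(A(h^+))}{E(A(h^-))}.
\]

The Gaussian variable $\sigma_z(h^\pm)$ has mean $-s^\pm U^{\sigma_z}(0)/2$ and variance $s^\pm(U^{\sigma_z}(0)-M/2)$. Hence $E(A(h^\pm))=|D_0|\exp(-s^\pm M/4)$, and we arrive at
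\[
\cB(c^nx)/\cB(x)\to e^{-s\alpha M/4}.
\]
Since $c^nx=x+(s\alpha M/4+o(1))\ell(x)$ and $\cB$ is monotone, the assertion follows.
\end{proof}

The lattice is not invariant under dilations, so counts need a further argument. We distinguish volumes and counts by the superscripts $(0)$ and $(1)$.

\begin{prop}\label{prop:lattice}
If $V(t)=c|t|^\alpha$ with $c>0$ and $0<\alpha<1$, then $\cB^{(1)}(x)\sim\cB^{(0)}(x)$.
\end{prop}

\begin{proof}
Let $D=[-k,k)^n$ with $k=\lceil r^2\rceil$. It is a union of cells $t+[0,1)^n$, $t\in\Z^n$. If $x'\sim x$, then
\begin{equation}\label{eq:window}
\nu(N_D^{(i)}>x')\sim(2k)^n\,\cB^{(i)}(x'),\qquad i=0,1 .
\end{equation}
Indeed, the integrand in \eqref{eq:transport} is at most $P(N^{(i)}(Y)>x')/x'\sim\cB^{(i)}(x')$. By Theorem \ref{thm:shape} it is at least $(1-o(1))\cB^{(i)}(x')$ whenever $t+3rB\subset D$.

Put $u=\sqrt{\ell(x)}$. This is a constant times a positive power of $r$, and $u=o(\ell(x))$. Fix $\eps\in(0,1)$, $\set{i,j}=\set{0,1}$ and $x'\in\set{x,x+u}$. We will prove that
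\begin{equation}\label{eq:compare}
\nu\big(N_D^{(i)}(f)>x',\ N_D^{(j)}(f+3\eps)\le x'-u\big)=o\big(\nu(N_D^{(i)}>x')\big).
\end{equation}
With \eqref{eq:window} this gives $\cB^{(i)}(x')\le(e^{3\eps}+o(1))\cB^{(j)}(x'-u)$. The assertion then follows, because $\cB^{(0)}(x\pm u)\sim\cB^{(0)}(x)$ by Proposition \ref{prop:ratio}.

\emph{Step 1: separation of scales.} Let $R$ be a smooth, radial, positive definite function with support in $B$ and $R(0)=1$. For a suitable $c'>0$,
\[
V(t)=2c'\int_0^\infty(1-R(t/\rho))\,\rho^{\alpha-1}d\rho .
\]
Split this integral at $w=(\log r)^{1/(1-\alpha)}$. The part $\rho\le w$ is the variogram of a stationary centered Gaussian field $\xi$ with variance $\tau^2=c'w^\alpha/\alpha$, whose covariance vanishes at distances $\ge w$. The part $\rho>w$ is the variogram $\bar V$ of an independent field $\bar W$ with $\bar W_0=0$. Since $\alpha<1$,
\begin{equation}\label{eq:smooth}
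\bar V(t)\le Cw^{\alpha-2}|t|^2,\qquad|\nabla\bar V|\le Cw^{\alpha-1}.
\end{equation}
In the definition of $\nu$ we may replace $\log Z$ by $\xi+g_0$, where $g_0=\bar W-\bar V/2-\tau^2/2$. With $T=q^{(i)}_{D,x'}(\xi+g_0)$ we have $\nu(N_D^{(i)}>x')=E(e^T)$.

\emph{Step 2: the smooth part.} Let $O$ be the event that $g_0$ oscillates by at most $\eps$ on each cell of $D$. Let $Q$ be the probability measure with density $e^T/E(e^T)$. We show that $Q(O)\to1$.

By \eqref{eq:smooth}, the standard deviation of $\bar W_t-\bar W_{t'}$ and its covariance with any $\bar W_s$ are bounded in absolute value by $d=Cw^{\alpha-1}|t-t'|$. The Cameron--Martin formula and the Lipschitz property of $q^{(i)}_{D,x'}$ give
\[
E_Q\big(\exp(\theta(\bar W_t-\bar W_{t'}))\big)\le\exp(\theta^2d^2/2+|\theta|d),\qquad\theta\in\R .
\]
Under $Q$ the increments of $\bar W$ are thus subgaussian at the scale $d$. By Dudley's tail bound, the oscillation of $\bar W$ on a given cell exceeds $\eps/2$ with $Q$-probability at most $2\exp(-\eps^2(\log r)^2/C)$. There are $O(r^{2n})$ cells, and the oscillation of $\bar V$ on a cell tends to $0$ uniformly. Hence $Q(O)\to1$.

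\emph{Step 3: the rough part.} Let $g$ be a fixed function that oscillates by at most $\eps$ on each cell. Write $N_t^{(i)}$ for the size measured within the cell at $t$. Then $N_D^{(i)}(\xi+g)-N_D^{(j)}(\xi+g+3\eps)\le\sum_t\Delta_t$, where
\[
\Delta_t=N_t^{(i)}(\xi+g(t)+\eps)-N_t^{(j)}(\xi+g(t)+2\eps).
\]
Both terms lie in $[0,1]$. By stationarity their means are $\pi_1=P(\xi_0+g(t)+\eps>0)$ and $\pi_2=P(\xi_0+g(t)+2\eps>0)$. So $E(\Delta_t)=\pi_1-\pi_2$ and $E(\Delta_t^2)\le2\min(\pi_2,1-\pi_1)$.

The standard normal hazard rate is at least $1/2$ on $[-1/2,\infty)$. Together with symmetry this gives $\pi_2-\pi_1\ge\eps\min(\pi_2,1-\pi_1)/(4\tau)$ for $\tau\ge1$. For $\theta=\eps/(8\tau)$ it follows that
\[
E(e^{\theta\Delta_t})\le1+\theta E(\Delta_t)+\theta^2E(\Delta_t^2)\le1 .
\]
The cells fall into $\Lambda=(\lceil w\rceil+1)^n$ classes, within each of which the $\Delta_t$ are independent. H\"older's inequality gives $E(\exp(\theta\sum_t\Delta_t/\Lambda))\le1$, and therefore
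\[
P\Big(\sum_t\Delta_t>u\Big)\le\exp(-\theta u/\Lambda)=:\delta_r .
\]

\emph{Step 4: conclusion.} Apply Step 3, conditionally on $\bar W$, to $g=y+g_0$. The left-hand side of \eqref{eq:compare} is at most
\[
Q(O^\complement)\,E(e^T)+E\int_\R\min\big(P(T>-y\mid\bar W),\,\delta_r\big)\,e^{-y}dy .
\]
Let $\bar T=E(T\mid\bar W)$. Gaussian concentration gives $P(T>\bar T+z\mid\bar W)\le\exp(-z_+^2/(2\tau^2))$. Bounding the minimum by the geometric mean, we see that the second term is at most
\[
\sqrt{\delta_r}\,\big(1+2\sqrt\pi\,\tau e^{\tau^2}\big)\,E(e^{\bar T}).
\]
Here $E(e^{\bar T})\le E(e^T)$ by Jensen's inequality. The factor in front tends to $0$, because $\tau$ and $\Lambda$ grow like powers of $\log r$ while $u$ grows like a power of $r$. This proves \eqref{eq:compare}.
\end{proof}

We can now prove the main result of the paper.

\begin{thm}[Extended fragility index]\label{thm:main}
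Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $m$ is the volume, and $V$ satisfies \eqref{V1} and \eqref{V2};
\item[(b)] $m$ counts the points of $\Z^n$, and $V(t)=c|t|^\alpha$ with $c>0$ and $0<\alpha<1$.
\end{itemize}
Then, as $x\to\infty$,
\[
P\left(\frac{S-x}{\ell(x)}>y\ \Big|\ S>x\right)\to e^{-y},\qquad y\ge0,
\]
and, with $M$ from \eqref{eq:M},
\[
FI(x)-x\sim\ell(x)=\frac{4n}{\alpha M}\,\frac x{v\big((x/\omega)^{1/n}\big)} .
\]
\end{thm}

\begin{proof}
The first assertion is contained in Propositions \ref{prop:ratio} and \ref{prop:lattice}. For the second we need uniform integrability. Put $x_0=x$ and $x_{k+1}=x_k+\ell(x_k)$. The function $\ell$ is regularly varying and $\ell(x)=o(x)$. For large $x$ we therefore have $x_k\to\infty$ and, for all $k$,
\[
\ell(x_{k+1})\le\tfrac32\,\ell(x_k),\qquad\cB(x_{k+1})\le\tfrac12\,\cB(x_k).
\]
It follows that $x_k\le x+2(3/2)^k\ell(x)$ and
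\begin{equation}\label{eq:ui}
\int_{x_k}^\infty\cB(y)\,dy\le4\,(3/4)^k\,\ell(x)\cB(x).
\end{equation}
Hence $FI(x)-x=\int_x^\infty\cB(y)\,dy/\cB(x)\sim\ell(x)\int_0^\infty e^{-y}dy$.
\end{proof}

On $\Z$ the range $\alpha<1$ in (b) is the largest possible for the exponential limit: for $\alpha\ge1$ the scale $\ell$ is bounded, while $S$ is an integer. Counts with $n\ge2$ and $\alpha\ge1$ are covered by Theorem \ref{thm:shape} only.

Different margins change the probability of a large failure, but to first order they do not change its expected excess.

\begin{cor}
Assume (a), and let $D$ and $\gamma_t=\exp(h(t/r))$ be as in Section \ref{sec:margins}. Then $FI_{rD,\gamma}(x)-x\sim\ell(x)$.
\end{cor}

\begin{proof}
Fix $y\ge0$, write $x'=x+y\ell(x)=\omega r'^n$, and rescale space by $r'\sim r$. For each $\theta<1$ the window $(r/r')D$ eventually lies between $\theta D$ and $D$, and on it $h(r't/r)-h(t)\to0$ uniformly. Apply Theorem \ref{thm:margins} to $\theta D$ and $D$, and let $\theta\uparrow1$. This gives $\cB_{rD,\gamma}(x')\sim r^n\cB(x')A(h)\sim e^{-y}b_rA(h)$. Moreover, \eqref{eq:transport} and Theorem \ref{thm:shape} yield $\cB_{rD,\gamma}(x')\le Cr^n\cB(x')$ for all $x'\ge x$. By \eqref{eq:ui} we may integrate over $y$.
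\end{proof}

\begin{exam}[Power variogram]
For $V(t)=c|t|^\alpha$ we obtain
\[
FI(x)-x\sim\frac{4n\,\omega^{\alpha/n}}{\alpha Mc}\,x^{1-\alpha/n},
\]
for volumes if $0<\alpha<2$ and for counts if $0<\alpha<1$. For areas in the plane and $V(t)=|t|$ we have $M=4/\pi$, and thus
\[
\log P(S>x)\sim-\pi^{-3/2}\sqrt x,\qquad FI(x)-x\sim2\pi^{3/2}\sqrt x .
\]
On the real line $FI(x)-x$ tends to $\infty$, $8/c$ or $0$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. For volumes in dimension $n\ge2$ it always tends to $\infty$.
\end{exam}

\section{Exceedance Cluster Lengths}\label{sec:length}

Let $n=1$ and let time be continuous. Given an exceedance at time $0$, the asymptotic remaining length of the run of exceedances is $L=\inf\set{t>0:Y_t\le0}$. Its survival function
\[
P(L>x)=E\Big(\min_{0\le t\le x}Z_t\Big)
\]
is the continuous counterpart of the formula in \citet[Section 5]{ft2}. A run may not have gaps, whereas a cluster may. Nevertheless $L$ obeys the same asymptotic laws as $S$. Recall that here $x=2r$.

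\begin{thm}
Under \eqref{V1} we have $\log P(L>x)\sim-Mv(x/2)/4$, and for every positive $\gamma\in C[-1,1]$
\[
\frac{E\big(\min_{|t|\le r}\gamma(t/r)Z_t\big)}{E\big(\min_{|t|\le r}Z_t\big)}\to\exp\left(\int\log\gamma\,d\sigma\right).
\]
If \eqref{V2} holds as well, then $(L-x)/\ell(x)$, given $L>x$, converges in distribution to a standard exponential variable, and $E(L-x\mid L>x)\sim\ell(x)$.
\end{thm}

\begin{proof}
In Section \ref{sec:margins} take $D=[-1,1]$, the level functional $q(f)=\min_Df$, and
\[
b_r=\nu(q(f_r)>0)=P(Y>0\text{ on }[-r,r])=P(L>2r).
\]
The event $\set{Y>0\text{ on }[-r,r]}$ implies $N(Y)>x$. So \eqref{eq:lower} and Theorem \ref{thm:shape} give $\log b_r\sim-M\lambda/4$.

The measure $Q_r$ is now the law of $Y$ given this event. By \eqref{eq:round}, $f$ is $\eps$-round with $Q_r$-probability tending to one. In that case $[-1,1]\subset z(f)+(1+\eps)B$, and so $|z(f)|\le\eps$. Step 1 in the proof of Theorem \ref{thm:margins} thus holds with the point mass at $0$ in place of Lebesgue measure on $D_0$.

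Steps 2 and 3 use nothing further about $q$ than that it is a level functional with $\omega e^{q(g)}\le\int_De^{g(t)}dt$. The minimum has these properties. We obtain $a_r(h)/b_r\to e^{\sigma(h)}$, which is the second assertion. With $A(h)=e^{\sigma(h)}$, the proof of Proposition \ref{prop:ratio} gives $b_{(1+s/\lambda)r}/b_r\to e^{-s\alpha M/4}$. This is the exponential limit, and the means converge by the argument that led to \eqref{eq:ui}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adler et al.(2014)]{ams}
Adler, R.J., Moldavskaya, E., Samorodnitsky, G. (2014). On the existence of paths between points in high level excursion sets of Gaussian random fields. \emph{Ann. Probab.} 42, 1020--1053.

\bibitem[Agostiniani and Mazzieri(2020)]{am}
Agostiniani, V., Mazzieri, L. (2020). Monotonicity formulas in potential theory. \emph{Calc. Var. Partial Differential Equations} 59.

\bibitem[Aizenman et al.(2003)]{ass}
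Aizenman, M., Sims, R., Starr, S.L. (2003). Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. \emph{Phys. Rev. B} 68, 214403.

\bibitem[Berman(1992)]{berman}
Berman, S.M. (1992). \emph{Sojourns and Extremes of Stochastic Processes}. Wadsworth \& Brooks/Cole, Pacific Grove.

\bibitem[Chevet(1983)]{chevet}
Chevet, S. (1983). Gaussian measures and large deviations. In \emph{Probability in Banach Spaces IV}, Lecture Notes in Math. 990, 30--46. Springer, Berlin.

\bibitem[Clark and Laugesen(2024)]{cl}
Clark, C., Laugesen, R.S. (2024). Maximizing Riesz capacity ratios: conjectures and theorems. arXiv:2410.14809.

\bibitem[Clark and Laugesen(2026)]{cl2}
Clark, C., Laugesen, R.S. (2026). Toward P\'olya and Szeg\H{o}'s conjecture for logarithmic vs Newtonian capacity. arXiv:2609.35438.

\bibitem[D\k{e}bicki et al.(2022)]{dhm}
D\k{e}bicki, K., Hashorva, E., Michna, Z. (2022). On Berman functions. arXiv:2211.05076.

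\bibitem[de Haan and Lin(2001)]{dhl}
de Haan, L., Lin, T. (2001). On convergence toward an extreme value distribution in $C[0,1]$. \emph{Ann. Probab.} 29, 467--483.

\bibitem[Deng(2026)]{deng}
Deng, Z. (2026). A proof of a P\'olya--Szeg\H{o} conjecture: a PDE approach to capacity inequalities. arXiv:2611.26633.

\bibitem[Falk and Hofmann(2012)]{fh}
Falk, M., Hofmann, M. (2012). Sojourn times and the fragility index. \emph{Stochastic Process. Appl.} 122, 1110--1128.

\bibitem[Falk and Tichy(2012a)]{ft1}
Falk, M., Tichy, D. (2012a). Asymptotic conditional distribution of exceedance counts. \emph{Adv. Appl. Probab.} 44, 270--291.

\bibitem[Falk and Tichy(2012b)]{ft2}
Falk, M., Tichy, D. (2012b). Asymptotic conditional distribution of exceedance counts: fragility index with different margins. \emph{Ann. Inst. Statist. Math.} 64, 1071--1085. arXiv:1108.0853.

\bibitem[Geluk et al.(2007)]{geluk}
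Geluk, J.L., de Haan, L., de Vries, C.G. (2007). Weak and strong financial fragility. Tinbergen Institute Discussion Paper.

\bibitem[Kabluchko et al.(2009)]{ksh}
Kabluchko, Z., Schlather, M., de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. \emph{Ann. Probab.} 37, 2042--2065.

\bibitem[P\'olya and Szeg\H{o}(1931)]{ps}
P\'olya, G., Szeg\H{o}, G. (1931). \"Uber den transfiniten Durchmesser (Kapazit\"atskonstante) von ebenen und r\"aumlichen Punktmengen. \emph{J. Reine Angew. Math.} 165, 4--49.

\end{thebibliography}

\end{document}
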